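\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ts}{\theta^\star}
\newcommand{\ws}{w^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xh}{\widehat X}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\sign}{sign}

\title{Logistic regression under unknown local mechanisms\\ of nonignorable missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with missing covariates usually relies on a model for the covariates or on knowledge of the missingness mechanism. When missingness does not involve the response, complete-case analysis needs neither, but it can require a sample size exponential in the dimension $d$. Recent work removes this cost for logistic regression when entries are missing completely at random with known probabilities.

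We remove it for a broad class of unknown, nonignorable mechanisms. Each missingness indicator may depend on its own covariate, and on the values and indicators of its neighbors in an unknown graph of degree $D$. The covariate distribution is unknown, and neither it nor the mechanism need be identifiable. If the conditional odds of an entry being missing are at most $1/(11D)$, then, under an entropy condition on these odds, the regression parameter can be estimated with squared error $\mathrm{poly}(d)/n$. For well-conditioned covariates in the unit ball the bound is $d^{3+\kappa}/n$, where $\kappa$ tends to zero as the smoothness of the mechanism grows, and we prove a lower bound of order $d^3/n$. The scale $1/D$ is sharp: once odds of $120/D$ are allowed, the coefficient of $1/n$ is at least $\exp(c\sqrt d)$, even for a known mechanism. The upper bound rests on an exactly doubly robust estimating function built from connected clusters of missing entries.
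\end{abstract}

\tableofcontents

\section{Introduction}

Whether a covariate is recorded often depends on its value, and on the values of related covariates that may themselves be unrecorded. A survey respondent may withhold an income because it is high, and a patient may skip a test because of how they felt at this visit and the last. Such data are missing not at random (MNAR). The analyst seldom knows the form of the dependence, or even which variables it involves.

We study this situation in the logistic model with response $Y\in\{-1,1\}$ and covariate $X\in\mathbb R^d$:
\begin{equation}\label{eq:model}
\Pp(Y=1\mid X)=\sigma(X^\top\ts),\qquad \sigma(t):=\frac1{1+e^{-t}}.
\end{equation}
If missingness is independent of $Y$ given $X$, the fully observed records still satisfy \eqref{eq:model}. This makes complete-case analysis valid with no model for the covariates or the mechanism. However, if each entry is missing with even a small constant probability, complete records can be exponentially rare in $d$.

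\citet{RVSP} showed how to avoid this cost, with the covariate distribution unknown, when entries are missing completely at random (MCAR) and independently. Let $M_j$ indicate that $X_j$ is observed, and let $q_j:=\Pp(M_j=1)$. Their method uses the fact that
\begin{equation}\label{eq:product}
\prod_{j=1}^d\Bigl\{1+\frac{M_j}{q_j}\bigl(e^{\theta_jX_j}-1\bigr)\Bigr\}
\end{equation}
is unbiased for $e^{\theta^\top X}$ and has a variance bound free of $d$. They close by asking what is possible beyond MCAR.

\subsection{A motivating example}

Suppose that $X_1,\dots,X_d$ are successive measurements, and that $X_j$ is recorded with an unknown probability $q_j(X_{j-1},X_j)$, independently over $j$ given $X$. Two things go wrong with \eqref{eq:product}.

First, the weight $1/q_j$ cannot be evaluated when $X_{j-1}$ is missing, even if the function $q_j$ is known.

Second, $q_j$ cannot in general be learned. This is already so when each $q_j$ depends on $X_j$ alone and is bounded away from $0$ and $1$. Let $r$ be a uniformly small function with $\E[r(X_1)\mid X_2,\dots,X_d,Y]=0$. If the covariates are independent given $Y$, this places only two linear constraints on $r$. Multiply the law of $(X,Y)$ by $1+r(x_1)$ and divide $q_1$ by $1+r$. The weight $q_1$ of an observed value is unchanged. The weight $1-q_1$ of a missing value becomes $1-q_1+r$, and the extra term integrates to zero. Thus the observed-data law is unchanged, while the mechanism and, in general, $\E[X_1]$ have changed.

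The parameter $\ts$ is identified, but the usual argument for this passes through the exponentially rare complete cases. This leads to our question.
\begin{quote}
\centering\emph{When is $\ts$ estimable at a parametric rate, with polynomial dependence on the dimension, if the covariate distribution and the mechanism are both unknown and unidentifiable?}
\end{quote}

\subsection{Contributions and organization}

We answer this question for \emph{local} mechanisms, in which dependence runs along an unknown graph of degree at most $D$ and the conditional odds of an entry being missing are at most $\gamma$.
\begin{enumerate}
\item We construct an estimating function indexed by two candidate mechanisms. If the first is correct, it has mean zero at $\ts$. If the second is correct, its mean is a complete-data operator that identifies $\ts$. Both statements are exact, however wrong the other candidate is. A min--max rule then estimates $\ts$ without a consistent estimate of the mechanism.
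\item If $\gamma D\le1/11$, this rule has risk $\mathrm{poly}(d)/n$ (Theorem~\ref{thm:upper}). For well-conditioned covariates and $s$-smooth odds, its risk is $O(d^{3+(D+1)/s}/n)$, and every estimator has worst-case risk $\Omega(d^3/n)$ (Theorem~\ref{thm:lower}). With a known mechanism, $O(d^2/n)$ is attainable.
\item If $\gamma D\ge120$, no rate $\mathrm{poly}(d)/n$ is possible, even with binary covariates and a known mechanism (Theorem~\ref{thm:threshold}). There is therefore a transition at $\gamma\asymp1/D$.
\end{enumerate}
These results are statistical: we do not give a polynomial-time implementation of the estimator.

Section~\ref{sec:main} presents the model, the estimator and the theorems. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:disc} lists open problems. The supporting lemmas are proved in the appendices.

\subsection{Related work}

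\paragraph{Finite-sample theory under MCAR.}
For linear regression it suffices to correct second moments \citep{LW}. For logistic regression, the closest work is \citet{RVSP}, whose assumptions on $X$ and $\ts$ we adopt, as well as their use of an exponential estimating function. \citet{GKK} had used a related factorization for Ising models. \citet{KWM} treat halfspaces with a margin. In these MCAR results, missingness is independent of the data.

\paragraph{Semiparametric methods under MNAR.}
Much of this literature first identifies the full-data law, through graphical conditions \citep{NBS}, by excluding the dependence of $M_j$ on $X_j$ \citep{MST}, or through completeness conditions \citep{DH,LMST}. The estimators of \citet{LMST} are asymptotic in fixed dimension and reweight complete cases. \citet{BCTV} improve on complete-case regression using an additional model for missingness given the fully observed variables. \citet{ZM} avoid estimating the mechanism when a single outcome is missing. Our residuals are cluster versions of the ``shadow variable'' moment conditions of \citet{DH}, and they enter as augmentation terms in the sense of \citet{RRZ}. Min--max estimation with non-unique nuisance functions appears in \citet{KMU}. We know of no earlier bound polynomial in $d$ for the model studied here.

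\paragraph{Realizable contamination.}
\citet{MVBWS} allow an arbitrary mechanism on a fraction of the records; see also \citet{VPHK}. For linear regression with partially observed records in that model, \citet{CKK} show that error below the order of the contamination fraction requires exponentially many samples. In our model every record may be subject to nonignorable missingness, and it is locality that permits arbitrarily small error at polynomial cost.

\subsection{Notation}

We write $[d]:=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm. For $W\subseteq[d]$, the vector $x_W\in\mathbb R^d$ agrees with $x$ on $W$ and is zero elsewhere, and $x^W:=x-x_W$. In a graph, $N(j)$ is the set of neighbors of $j$, $N[W]$ is $W$ together with its neighbors, and $\comp(W)$ is the set of connected components of the subgraph induced by $W$. We write $Pf$ and $P_nf$ for population and sample means, and $\mathcal N(\varepsilon,\mathcal F)$ for the covering number of $\mathcal F$ in the supremum norm. Positive constants $c,C$ may change from line to line. They may depend on the fixed model parameters $R,D,\gamma,L,\kappa$ introduced below, but not on $n,d,\mu$ or $\Lambda$.

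\section{Methodology and main results}\label{sec:main}

We assume \eqref{eq:model} with $\ts\in\Theta_R:=\{\theta:\|\theta\|\le R\}$. The law of $X$ is arbitrary subject to
\begin{equation}\label{eq:design}
\|X\|\le1\ \text{ a.s.},\qquad \mu I\preceq\E[XX^\top]\preceq\Lambda I,
\end{equation}
where $\mu>0$ and $\Lambda\ge1/d$. Necessarily $\mu\le1/d$, and $\Lambda=1$ is always valid. Let $S:=\{j:M_j=0\}$ be the missing set. We observe $n$ independent copies of $(Y,S,X^S)$.

We assume that $S$ is independent of $Y$ given $X$, and write $\pi(\cdot\mid x)$ for its conditional law. The mechanism is \emph{$(D,\gamma)$-local} if there is a graph on $[d]$ of maximum degree at most $D$ such that
\begin{equation}\label{eq:local}
\pi(S\cup\{j\}\mid x)=\rho_j\bigl(x,S\cap N(j)\bigr)\,\pi(S\mid x)\qquad\text{for all }x,\ S\text{ and }j\notin S,
\end{equation}
where each $\rho_j(\cdot,T)$ takes values in $[0,\gamma]$ and depends only on $x_{N[j]}$. In words, the odds that $X_j$ is missing, given everything else, are at most $\gamma$ and depend only on $X_j$ and on the values and indicators of its neighbors. The graph may have cycles, and the indicators may be dependent given $X$. The motivating example has $D=2$. The case $D=0$ is self-masking, which includes independent MCAR. Both the graph and the functions $\rho_j$ are unknown.

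For regularity, we fix for each $A\subseteq[d]$ with $|A|\le D+1$ a class $\mathcal O_A$ of $[0,\gamma]$-valued functions of $x_A$ such that, for some $L>0$ and $\kappa\in(0,2)$,
\begin{equation}\label{eq:entropy}
\log\mathcal N(\varepsilon,\mathcal O_A)\le L\varepsilon^{-\kappa}\qquad\text{for }0<\varepsilon\le1.
\end{equation}
We assume that $\rho_j(\cdot,T)\in\mathcal O_{N[j]}$ for all $j$ and $T$. We use two examples.
\begin{itemize}
\item \emph{Step classes.} Split the range of each covariate into a fixed number of cells, and allow every function of the cells. Any $\kappa>0$ is valid. For categorical covariates with a bounded number of known levels, this places no restriction on a local mechanism.
\item \emph{Smooth classes.} Allow every function $f(\sqrt d\,x_A)$, with arguments clipped to $[-1,1]$, where $f:[-1,1]^A\to[0,\gamma]$ has partial derivatives of orders $1,\dots,s$ bounded by $1$ and $s>(D+1)/2$. Then $\kappa=(D+1)/s$ is valid \citep[Theorem~2.7.1]{VW}. The factor $\sqrt d$ lets the odds vary by a constant over the typical range of a coordinate.
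\end{itemize}
Let $\mathfrak R_n(\mu,\Lambda):=\inf_{\widehat\theta}\sup\E\|\widehat\theta-\ts\|^2$, where the supremum is over all parameters, covariate laws and mechanisms just described.

\subsection{Estimation via a doubly robust cluster expansion}\label{sec:method}

Put $U:=\one\{Y=-1\}$ and $V:=\one\{Y=1\}$, so that
\begin{equation}\label{eq:odds}
\E[V\mid X]=e^{X^\top\ts}\,\E[U\mid X].
\end{equation}
Our population operator is $\Psi(\theta):=\E[X(Ue^{\theta^\top X}-V)]$, the gradient of a calibration loss \citep[see][]{Tan}. By \eqref{eq:odds}, the mean value theorem and the bound $\E[U\mid X]\ge(1+e^R)^{-1}$,
\begin{equation}\label{eq:monotone}
\ip{\Psi(\theta)}{\theta-\ts}\ge\frac{\mu e^{-R}}{1+e^R}\,\|\theta-\ts\|^2\qquad\text{for all }\theta\in\Theta_R.
\end{equation}

\paragraph{Candidate mechanisms and clusters.}
A \emph{candidate} $w$ consists of a graph of maximum degree at most $D$ and functions $\rho_j(\cdot,T)\in\mathcal O_{N[j]}$ for $j\in[d]$ and $T\subseteq N(j)$. It defines weights
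\[
w_S(x):=\prod_{j\in S}\rho_j\bigl(x,\,S\cap N(j)\cap[j-1]\bigr),\qquad S\subseteq[d].
\]
Let $\mathcal W$ be the set of candidates and $\ws\in\mathcal W$ the true one. Applying \eqref{eq:local} to the elements of $S$ in increasing order gives $\pi(S\mid x)=\pi(\varnothing\mid x)\,\ws_S(x)$.

Now fix two candidates $v$ and $w$. From here on, neighborhoods and components refer to the \emph{union} of their graphs, which has degree at most $2D$. A \emph{cluster} $K$ is a nonempty connected set in this graph. The properties we need are
\begin{equation}\label{eq:polymer}
w_S=\prod_{K\in\comp(S)}w_K,\qquad 0\le w_K\le\gamma^{|K|},\qquad w_K\text{ depends only on }x_{N[K]},
\end{equation}
and likewise for $v$. In the language of statistical mechanics, the missing set is a polymer gas \citep{KP}.

A \emph{record} is a pair $o=(S,z)$ with $\|z\|\le1$ and $z_S=0$. Deleting the entries in $W$ gives the record $o^W:=(S\cup W,z^W)$. Define
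\[
I_W(o):=\one\{N[W]\cap S=\varnothing\},\qquad J_K(o):=\one\{K\in\comp(S)\}.
\]
If $z=x^S$ and $I_K(o)=1$, then $w_K(z)=w_K(x)$. So the weight of a cluster can be evaluated whenever the cluster and its neighbors are observed. This resolves the first difficulty in the motivating example.

\paragraph{The estimating function.}
For a scalar or vector function $f$ of records, define
\begin{align}
(A_{\theta,w}f)(o)&:=\sum_{W\subseteq[d]}I_W(o)\Bigl\{\prod_{K\in\comp(W)}w_K(z)\bigl(e^{\theta^\top z_K}-1\bigr)\Bigr\}\,e^{\theta^\top z^W}f(o^W),\label{eq:A}\\
(\cR f)(o)&:=\sum_K\Delta_K(o)\,f(o^K),\qquad\text{where }\ \Delta_K(o):=I_K(o)\,w_K(z)-J_K(o).\label{eq:R}
\end{align}
Sums over $K$ always run over clusters. If $w$ is the true mechanism, then $A_{\theta,w}$ multiplies the conditional mean of $f$ given $X$ by $e^{\theta^\top X}$, and the residual $\cR f$ has conditional mean zero. Under independent MCAR, $A_{\theta,w}1$ is exactly \eqref{eq:product}.

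For $t\in[0,1]$, let $A_\theta^t$ be the operator \eqref{eq:A} with each cluster weight $w_K$ replaced by $(1-t)v_K+tw_K$. Set
\[
\Xh(o):=z+\sum_KI_K(o)\,w_K(z)\,z_K,\qquad H:=\int_0^1A^t_\theta\Xh\,dt,\qquad H^-:=A_{-\theta,v}H.
\]
Our estimating function is
\begin{equation}\label{eq:psi}
\psi(\theta;v,w):=U\bigl(A_{\theta,w}\Xh+\cR H\bigr)-V\bigl(\Xh+\cR H^-\bigr),
\end{equation}
evaluated at the observed record $(S,X^S)$. Lemma~\ref{lem:dr} below shows that
\[
P\psi(\ts;\ws,w)=0\quad\text{for every }w,\qquad P\psi(\theta;v,\ws)=\Psi(\theta)\quad\text{for every }\theta\text{ and }v.
\]
One can view $(\theta,v)$ as a proposed explanation of the data and $w$ as a challenge to it. The true explanation survives every challenge. An explanation with the wrong $\theta$ fails against $\ws$. We can use this by trying all challenges, without knowing which is $\ws$. This resolves the second difficulty.

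\paragraph{The estimator.}
Let $\tau^2:=C_\star d\Lambda$, where $C_\star\ge1$ is the constant in Lemma~\ref{lem:size}(b). Define
\begin{equation}\label{eq:Q}
Q(\theta,v):=\sup\Bigl\{P_n\ip u{\psi(\theta;v,w)}\ :\ w\in\mathcal W,\ \|u\|\le1,\ P_n\ip u{\psi(\theta;v,w)}^2\le2\tau^2\Bigr\}.
\end{equation}
Let $(\widehat\theta,\widehat v)$ minimize $Q$ over $\Theta_R\times\mathcal W$ to within $1/n$. (Measurability can be arranged by passing to sufficiently fine finite nets.)

\begin{remark}[Known mechanisms]\label{rem:known}
Suppose that $\gamma D\le1/11$ and $\ws$ is known, and take $v=w=\ws$. Appendix~\ref{app:upper} shows that $UA_{\theta,\ws}\Xh-V\Xh$ has mean $\Psi(\theta)$ and norm at most $C$. With \eqref{eq:monotone}, the stochastic approximation argument of \citet[Section~3.2]{RVSP} then gives risk at most $C/(n\mu^2)$.
\end{remark}

\subsection{Upper bounds on the risk}

\begin{theorem}\label{thm:upper}
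Suppose that $\gamma D\le1/11$. There is a constant $C$ such that, whenever $n\ge Cd^5\log(2d)$,
\[
\E\|\widehat\theta-\ts\|^2\le C\,\frac{d^{2+\kappa}\Lambda}{n\mu^2}
\]
for every $\ts\in\Theta_R$, every covariate law satisfying \eqref{eq:design}, and every $(D,\gamma)$-local mechanism with odds in classes satisfying \eqref{eq:entropy}.
\end{theorem}

The condition on $\gamma$ does not involve $d$, and it is vacuous when $D=0$. It allows a constant fraction of the entries to be missing in a typical record, and complete cases to have probability $(1+\gamma)^{-d}$. No completeness or other identifiability condition is imposed on the mechanism.

\begin{corollary}\label{cor:upper}
Under the conditions of Theorem~\ref{thm:upper}, $\ \mathfrak R_n\bigl(\frac1{6d},\frac3d\bigr)\le Cd^{3+\kappa}/n$.
\end{corollary}

\subsection{Minimax lower bounds}

Our first lower bound concerns the power of $d$.

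\begin{theorem}\label{thm:lower}
Fix $D\ge0$ and $\gamma>0$, and take the smooth classes of order $s$. For $d\ge2$ and $n\ge d^{2s+2}$,
\[
\mathfrak R_n\Bigl(\frac1{6d},\frac3d\Bigr)\ge c\,\frac{d^3}n.
\]
\end{theorem}

For $\gamma D\le1/11$ and large $n$, the optimal exponent of $d$ therefore lies between $3$ and $3+(D+1)/s$. By Remark~\ref{rem:known}, ignorance of the mechanism costs at least one factor of $d$.

Our second lower bound concerns the condition on $\gamma D$.

\begin{theorem}\label{thm:threshold}
Suppose that $\gamma\le1$ and $\gamma D\ge120$, and take the step classes in which each covariate is split by its sign. For $d\ge C$ and $n\ge\exp(C\sqrt d\log d)$,
\[
\mathfrak R_n\Bigl(\frac1{6d},1\Bigr)\ge\frac{\exp(c\sqrt d)}n.
\]
This holds even if $X\in\{\pm d^{-1/2}\}^d$ and the mechanism is known.
\end{theorem}

For the same classes, Theorem~\ref{thm:upper} gives $\mathfrak R_n(\frac1{6d},1)\le Cd^{4+\kappa}/n$ when $\gamma D\le1/11$. Hence $\limsup_n n\mathfrak R_n$ passes from polynomial to superpolynomial growth in $d$ as $\gamma D$ moves between two universal constants. This is the scale at which clusters of missing entries can become macroscopic.

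\section{Proof of the upper bound}\label{sec:upper}

\subsection{Preliminaries}

The first lemma is algebraic and needs no condition on $\gamma D$.

\begin{lemma}\label{lem:dr}
For all $\theta\in\Theta_R$ and $v,w\in\mathcal W$,
\[
\text{(a)}\quad P\psi(\theta;v,\ws)=\Psi(\theta),\qquad\qquad\text{(b)}\quad P\psi(\ts;\ws,w)=0.
\]
\end{lemma}

The second lemma shows that $\psi$ has polynomial size, although its definition has exponentially many terms. Let
$\mathcal F:=\{\ip u{\psi(\theta;v,w)}:\|u\|\le1,\ \theta\in\Theta_R,\ v,w\in\mathcal W\}$.

\begin{lemma}\label{lem:size}
Suppose that $\gamma D\le1/11$.
\begin{itemize}
\item[(a)] Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le Cd$, and $\log\mathcal N(\varepsilon,\mathcal F)\le Cd\{\log(2d)+(d/\varepsilon)^\kappa\}$ for all $\varepsilon>0$.
\item[(b)] There is a constant $C_\star\ge1$ such that $P\ip u{\psi(\theta;v,\ws)}^2\le C_\star d\Lambda$ for all $\|u\|\le1$, $\theta\in\Theta_R$ and $v\in\mathcal W$.
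\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. We also use two standard facts. Suppose that every $g$ in a class $\mathcal G$ has $\|g\|_\infty\le B$ and $Pg^2<\delta^2$. Let $Z:=\sqrt n\sup_{\mathcal G}|(P_n-P)g|$, and let $\mathcal J\ge\int_0^\delta\{1+\log\mathcal N(\varepsilon/2,\mathcal G)\}^{1/2}d\varepsilon$. Then, with universal constants,
\begin{equation}\label{eq:maximal}
\E Z\le C\mathcal J\Bigl(1+\frac{\mathcal JB}{\delta^2\sqrt n}\Bigr),\qquad \operatorname{Var}(Z)\le C\Bigl(\delta^2+\frac{B\,\E Z}{\sqrt n}\Bigr).
\end{equation}
See \citet[Lemma~3.4.2]{VW} and \citet[Chapter~11]{BLM}, respectively.

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: second moments.}
Let $\mathcal E$ be the event that $\sup_{\mathcal F}|(P_n-P)f^2|\le1$. Apply \eqref{eq:maximal} to $\{f^2:f\in\mathcal F\}$, with $B$ and $\delta$ of order $d^2$. By Lemma~\ref{lem:size}(a), the supremum has mean at most $Cd^2\sqrt{d\log(2d)/n}$. This is at most $1/2$ if the constant in the sample-size condition is large enough. The bounded differences inequality then gives
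\[
\Pp(\mathcal E^c)\le\exp(-cn/d^4)\le1/n.
\]

\emph{Step 2: first moments.}
Let $\Xi:=\sup\{|(P_n-P)f|:f\in\mathcal F,\ Pf^2\le3\tau^2\}$. Apply \eqref{eq:maximal} with $\delta=2\tau$ and $B=Cd$. Since $\tau\ge1$ and $0<\kappa<2$, we may take $\mathcal J=C\tau d^{(1+\kappa)/2}$. Since $n\ge d^5$, we have $\mathcal JB/(\delta^2\sqrt n)\le C$. Hence
\begin{equation}\label{eq:Xi}
\E\,\Xi^2\le C\tau^2d^{1+\kappa}/n.
\end{equation}

\emph{Step 3: the min--max argument.}
Work on $\mathcal E$. Every function $f$ that is feasible in \eqref{eq:Q} has $Pf^2\le3\tau^2$. By Lemma~\ref{lem:dr}(b), it follows that $Q(\ts,\ws)\le\Xi$.

Choose a unit vector $u$ with $\ip u{\Psi(\widehat\theta)}=\|\Psi(\widehat\theta)\|$, and put $f:=\ip u{\psi(\widehat\theta;\widehat v,\ws)}$. Lemma~\ref{lem:size}(b) gives $Pf^2\le\tau^2$. Thus $P_nf^2\le2\tau^2$, and $f$ is feasible in the definition of $Q(\widehat\theta,\widehat v)$. By Lemma~\ref{lem:dr}(a),
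\[
\|\Psi(\widehat\theta)\|=Pf\le Q(\widehat\theta,\widehat v)+\Xi\le Q(\ts,\ws)+\frac1n+\Xi\le2\Xi+\frac1n.
\]
By \eqref{eq:monotone}, $\|\widehat\theta-\ts\|\le C(\Xi+1/n)/\mu$ on $\mathcal E$. On $\mathcal E^c$ the error is at most $2R$. Taking expectations and using \eqref{eq:Xi} with $\tau^2=C_\star d\Lambda$ proves the theorem. \qed

\section{Proofs of the lower bounds}\label{sec:lower}

Throughout this section, $R_0:=\min(R,1)/20$. We specify a logistic model by giving a measure for $X$ on $\{Y=-1\}$, multiplying it by $e^{\theta^\top x}$ to obtain the measure on $\{Y=1\}$, and normalizing.

\subsection{Proof of Theorem~\ref{thm:lower}}

The idea is to offset a change in one coefficient by a small change in the missing values of many other covariates.

\paragraph{Construction.}
Let $m:=\lfloor d/2\rfloor$ and $p:=d-m$. Assign to the $2p$ labels $i=(k,b)\in[p]\times\{\pm1\}$ distinct, equally spaced numbers $a_i$ running from $1/2$ to $1$. For a label $i$ and $\xi\in\{\pm1\}^m$, and for $\omega\in\{0,1\}^p$, put
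\[
X:=\frac{a_i}{\sqrt d}\sum_{j=1}^m\xi_je_j+\frac b{\sqrt2}\,e_{m+k},\qquad
\theta_\omega:=\frac{R_0}{\sqrt d}\sum_{j=1}^me_j+\sqrt2\,\alpha\sum_{l=1}^p\omega_le_{m+l},
\]
where the $e_j$ are the standard basis vectors and $\alpha>0$ is chosen below. With $t_i:=R_0a_i/d$, we have $\theta_\omega^\top X=t_i\sum_j\xi_j+\alpha\omega_kb$. Define $\delta_i$ by
\begin{equation}\label{eq:delta}
1+\delta_i\tanh t_i=e^{-\alpha\omega_kb/m}.
\end{equation}
Under hypothesis $\omega$, give $(Y=-1,i,\xi)$ mass proportional to $\prod_j(1+\delta_i\xi_j)/2$, and use the parameter $\theta_\omega$. The last $p$ covariates are always observed. Each $X_j$ with $j\le m$ is observed independently with probability $q_0/(1+\delta_i\xi_j)$, where $q_0:=1/(1+\gamma/2)$. Since $X_j$ determines both $i$ and $\xi_j$, this probability is a function of $X_j$ alone.

\begin{lemma}\label{lem:valid}
If $\alpha\le cd^{-s}$, each hypothesis belongs to the model of Theorem~\ref{thm:lower}.
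\end{lemma}

This lemma is proved in Appendix~\ref{app:lower}.

\paragraph{The observed laws.}
Summing over $\xi$, the unnormalized mass of $(Y=-1,i)$ is $1$. By \eqref{eq:delta}, that of $(Y=1,i)$ is
\begin{equation}\label{eq:mass}
e^{\alpha\omega_kb}(\cosh t_i+\delta_i\sinh t_i)^m=(\cosh t_i)^m\in[1,2].
\end{equation}
So the law of $(Y,i)$ does not depend on $\omega$, and each value of $k$ has probability in $[\frac2{3p},\frac3{2p}]$.

Given $(Y,i)$, the pairs $(\xi_j,M_j)$, $j\le m$, are independent, and
\[
\Pp(M_j=1,\ \xi_j=\zeta\mid Y,i)=
\begin{cases}
q_0/2,&\text{if }Y=-1,\\[1mm]
q_0\,e^{\alpha\omega_kb/m}\cdot\dfrac{e^{t_i\zeta}}{2\cosh t_i},&\text{if }Y=1.
\end{cases}
\]
Changing $\omega_k$ thus affects the observed data only when $Y=1$ and the label has first entry $k$. Even then it changes only $m$ observation probabilities, each by $O(\alpha/m)$. Since $q_0\in(0,1)$ is fixed, the Kullback--Leibler divergence between neighboring observed laws is at most
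\[
\frac3{2p}\cdot m\cdot\frac{C\alpha^2}{m^2}\le\frac{C\alpha^2}{d^2}.
\]
Take $\alpha^2:=c_0d^2/n$ for a small constant $c_0$. As $n\ge d^{2s+2}$, Lemma~\ref{lem:valid} applies. By Pinsker's inequality, neighboring $n$-sample laws are within $1/2$ in total variation. Assouad's lemma \citep[Chapter~2]{Tsy} bounds the risk below by $p\alpha^2/8\ge cd^3/n$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

We proceed in three steps. We first build a block of covariates whose majority sign is hidden by the mechanism. We then combine many blocks into a function of $X$ whose conditional mean, given the observed data, nearly equals $V$. Finally, we use this function to cancel a change in $\ts$.

\subsubsection{A block with a hidden majority}

The assumptions imply $D\ge120$. Put $r:=\lfloor D/2\rfloor$ and $\lambda:=20/r$, so that $\lambda\le1/3$ and $2\lambda\le\gamma$. Given a graph on $[m]$, let $\nu$ be the law of $(\xi,S)\in\{\pm1\}^m\times2^{[m]}$ with mass proportional to
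\[
(2\lambda)^{|S|}\,\one\{\xi_j=\xi_l\text{ for every edge }\{j,l\}\subseteq S\}.
\]
The law of $S$ given $\xi$ satisfies \eqref{eq:local}. The odds $\rho_j$ equal $2\lambda$ if all missing neighbors of $j$ have sign $\xi_j$, and equal $0$ otherwise. The missing entries follow the lattice form of the model of \citet{WR}.

Given $S$, the observed signs are independent and uniform, and they are independent of the missing signs. The law of the missing signs is invariant under flipping all of them. Let
\[
T:=\sum_{j\in S}\xi_j,\qquad \chi:=\sign\Bigl(\sum_{j=1}^m\xi_j\Bigr),\qquad\text{with }\sign(0):=0.
\]

\begin{lemma}\label{lem:block}
For every $m$ there is a graph on $[m]$ of maximum degree at most $D$ such that, outside an event of $\nu$-probability $\eta\le Ce^{-cm}$, we have $|T|>m/r$ and $\chi=\sign(T)$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}.

\subsubsection{Combining the blocks}

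Let $m:=\lfloor\sqrt{d-1}\rfloor$ and $t:=R_0/d$. Split the first $m^2$ coordinates into $m$ blocks, each carrying the graph of Lemma~\ref{lem:block}. Let $X:=\xi/\sqrt d$. Let $\theta_0$ equal $R_0/\sqrt d$ on the block coordinates and zero elsewhere.

The null model $P_0$ has parameter $\theta_0$. Given $Y=-1$, the blocks are independent with law $\nu$, and the remaining coordinates are independent uniform signs that are always observed. Consequently, given $Y=1$, the blocks are independent with law $\nu_t\propto e^{t\sum_j\xi_j}\nu$. Note that $d\nu_t/d\nu\le e^{2tm}\le2$.

Put $a:=\tanh(tm)\ge c/m$. For a single block with observed record $o$, define
\[
g_-:=\E_\nu[\chi\mid o],\qquad g_+:=\E_{\nu_t}[\chi\mid o].
\]
By symmetry, $\E_\nu[\sign(T)\mid o]=0$ and $\E_\nu\chi=0$. Jensen's inequality and Lemma~\ref{lem:block} therefore give
\begin{equation}\label{eq:gminus}
\E_\nu g_-=0,\qquad \E_\nu g_-^2\le4\eta.
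\end{equation}

Under $\nu_t$, the conditional mean of $\sign(T)$ given $(o,|T|)$ is $\tanh(t|T|)$. Hence $\widetilde g:=\E_{\nu_t}[\sign(T)\mid o]$ lies in $[0,a]$. By concavity of $\tanh$, for large $m$,
\[
\E_{\nu_t}\widetilde g\ge(1-2\eta)\tanh(tm/r)\ge\frac a{2r}.
\]
It follows that $\E_{\nu_t}(1-\widetilde g/a)^2\le\E_{\nu_t}(1-\widetilde g/a)\le1-\frac1{2r}$. Also $\E_{\nu_t}(g_+-\widetilde g)^2\le8\eta$. So, for large $m$,
\begin{equation}\label{eq:gplus}
\|1-g_+/a\|_{L^2(\nu_t)}\le1-\frac1{4r}+\frac{\sqrt{8\eta}}a\le1-\frac1{5r}.
\end{equation}

Let $\chi_1,\dots,\chi_m$ be the majority signs of the blocks, and define
\[
h(X):=1-\prod_{i=1}^m(1-\chi_i/a),\qquad \overline h:=\E_0[h(X)\mid Y,S,X^S].
\]
The conditional expectation factorizes over blocks. By \eqref{eq:gminus} and \eqref{eq:gplus},
\[
\E_0\bigl[\overline h^{\,2}\bigm|Y=-1\bigr]\le\Bigl(1+\frac{4\eta}{a^2}\Bigr)^m-1,\qquad
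\E_0\bigl[(1-\overline h)^2\bigm|Y=1\bigr]\le\Bigl(1-\frac1{5r}\Bigr)^{2m}.
\]
Therefore, for some constant $c_1>0$ and all large $d$,
\begin{equation}\label{eq:mimic}
\E_0(V-\overline h)^2\le e^{-c_1m}.
\end{equation}

\subsubsection{A two-point construction}

The last sign $\xi_d$ is always observed, and under $P_0$ it is uniform and independent of everything else. Define $P_1$ by
\[
\frac{dP_1}{dP_0}\propto\exp\bigl\{\alpha\,\xi_d\,(V-h(X))\bigr\},\qquad \alpha^2:=\frac{e^{c_1m}}{8n}.
\]
This ratio depends only on $(X,Y)$, so the mechanism is unchanged. The conditional odds of $Y=1$ are multiplied by $e^{\alpha\xi_d}$. Thus $P_1$ is logistic with parameter $\theta_1:=\theta_0+\alpha\sqrt d\,e_d$.

Let $B:=1+\|h\|_\infty\le\exp(Cm\log m)$. The sample-size condition ensures that $\alpha B\le1/30$ and $\theta_1\in\Theta_R$. In particular, $dP_1/dP_0\ge0.9$.

We next check \eqref{eq:design}. Under $P_0$ we have $\Pp(Y=-1)\ge0.48$. Given $Y=-1$ and $S$, the observed signs are uniform and independent of each other and of the missing signs. Each coordinate is observed with probability at least $1/(1+\gamma)\ge1/2$. Hence $\E_0[XX^\top]\succeq0.24\,I/d$, and both models satisfy \eqref{eq:design} with $\mu=1/(6d)$ and $\Lambda=1$.

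The normalizing constant of $P_1$ is $1+O(\alpha^2B^2)$, since $\xi_d$ has mean zero. Taking conditional expectations, the observed-data likelihood ratio is
\[
1+\alpha\,\xi_d\,(V-\overline h)+O(\alpha^2B^2),
\]
with a uniform remainder. By \eqref{eq:mimic}, the $\chi^2$-divergence between the observed laws is at most
\[
2\alpha^2e^{-c_1m}+C\alpha^4B^4\le\frac1{2n},
\]
where we again used $n\ge\exp(C\sqrt d\log d)$. The $n$-sample divergence is thus at most $e^{1/2}-1<1$, and the total variation distance is at most $1/2$. Le Cam's method \citep[Chapter~2]{Tsy} bounds the risk below by $\|\theta_1-\theta_0\|^2/16=de^{c_1m}/(128n)$. This proves the theorem. \qed

\section{Discussion}\label{sec:disc}

For local mechanisms with $\gamma D$ small, logistic regression can be carried out at polynomial cost, although the covariate law and the mechanism may both be unidentifiable. Several questions remain.

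The main one is computational. The criterion \eqref{eq:Q} is nonconvex and involves a search over graphs. We do not know whether a polynomial-time estimator can attain a rate $\mathrm{poly}(d)/n$ in this generality.

A second concerns the remaining gaps. Our bounds differ by a factor $d^\kappa$, and we have not optimized their dependence on $R$ and $D$ or the sample-size conditions. Theorem~\ref{thm:threshold} concerns the coefficient of $1/n$ for very large $n$. It leaves open whether a slower rate, such as $\mathrm{poly}(d)\,n^{-c}$, survives above the threshold.

A third concerns other regression models. The proof of Theorem~\ref{thm:upper} uses the logistic model only through \eqref{eq:odds}, \eqref{eq:monotone} and the boundedness of $U$ and $V$. It therefore also covers log-linear mean regression with a bounded response, on taking $U=1$ and $V=Y$. Links without this multiplicative structure, such as the probit, seem to require a different identity.

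\appendix

\section{Proofs of the lemmas for the upper bound}\label{app:upper}

Fix $v,w\in\mathcal W$ and $x$ with $\|x\|\le1$. Let $\E_w$ denote expectation over $o=(S,x^S)$ when $S$ has probability proportional to $w_S(x)$, and define $\E_v$ in the same way. Since $S$ is independent of $Y$ given $X$, $\E_{\ws}$ is the conditional expectation given $X=x$ and $Y$. We abbreviate $w_K(x)$ and $v_K(x)$ to $w_K$ and $v_K$.

\subsection{Two cluster identities}

\begin{lemma}\label{lem:cluster}
For every function $f$ of records and every cluster $K$,
\begin{align}
\E_w[J_Kf]&=w_K\,\E_w[I_K\,f(o^K)],\label{eq:exchange}\\
\E_w\bigl[I_K\,(A_{\theta,w}f)(o^K)\bigr]&=e^{\theta^\top x^K}\,\E_w[I_K\,f(o^K)].\label{eq:multiply}
\end{align}
Identity \eqref{eq:multiply} also holds for $K=\varnothing$, where it reads $\E_w[A_{\theta,w}f]=e^{\theta^\top x}\E_wf$. The same statements hold with $v$ in place of $w$.
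\end{lemma}

\begin{proof}
The map $S\mapsto S\cup K$ is a bijection from $\{I_K=1\}$ to $\{J_K=1\}$. On the first set, $w_{S\cup K}=w_Sw_K$ by \eqref{eq:polymer}. This proves \eqref{eq:exchange}.

Up to the normalizing constant, the left side of \eqref{eq:multiply} is a sum over pairs $(S,W)$ with $S\cap N[K]=\varnothing$ and $N[W]\cap(S\cup K)=\varnothing$. Put $T:=S\cup W$. Such pairs correspond exactly to sets $T$ disjoint from $N[K]$, together with a choice of $W$ as a union of components of $T$. Moreover $w_Sw_W=w_T$. The sum is therefore
\[
\sum_{T\cap N[K]=\varnothing}w_T\,e^{\theta^\top x^{T\cup K}}f(T\cup K,x^{T\cup K})\sum_{\mathcal K\subseteq\comp(T)}\ \prod_{K'\in\mathcal K}\bigl(e^{\theta^\top x_{K'}}-1\bigr).
\]
The inner sum equals $e^{\theta^\top x_T}$, and $x^{T\cup K}+x_T=x^K$.
\end{proof}

Identity \eqref{eq:exchange} is a discrete form of the Georgii--Nguyen--Zessin formula. The second-moment calculation in Section~\ref{app:var} parallels the one for point-process residuals in \citet{BMP}.

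\subsection{Proof of Lemma~\ref{lem:dr}}

\emph{(a)} By \eqref{eq:exchange}, $\E_w[\Delta_Kf(o^K)]=0$ for every $f$. Hence $\E_w[\cR H]=\E_w[\cR H^-]=0$. Since $x-x^S=\sum_KJ_Kx_K$, we have
\begin{equation}\label{eq:Xhat}
\Xh=x+\sum_K\Delta_K\,x_K,
\end{equation}
and so $\E_w\Xh=x$. By \eqref{eq:multiply}, $\E_w[A_{\theta,w}\Xh]=e^{\theta^\top x}x$. For $w=\ws$ we conclude that $\E[\psi\mid X,Y]=X(Ue^{\theta^\top X}-V)$, which proves (a).

\emph{(b)} Differentiate $A^t_\theta f$ in $t$ by the product rule, and group terms by the component $K$ of $W$ whose weight is differentiated. The set $W':=W\setminus K$ ranges over all sets with $N[W']\cap(S\cup K)=\varnothing$. The weights of its components are unaffected by deleting $K$. Therefore
\[
\frac d{dt}(A^t_\theta f)(o)=\sum_KI_K(o)\,(w_K-v_K)\bigl(e^{\theta^\top x_K}-1\bigr)(A^t_\theta f)(o^K).
\]
Put $h_K:=(w_K-v_K)\,\E_v[I_KH(o^K)]$. Take $f=\Xh$, integrate over $t\in[0,1]$, and apply $\E_v$. By \eqref{eq:multiply} for $v$,
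\[
\E_v[A_{\theta,w}\Xh]=e^{\theta^\top x}\,\E_v\Xh+\sum_K\bigl(e^{\theta^\top x_K}-1\bigr)h_K.
\]
By \eqref{eq:exchange} for $v$, we have $\E_v[\Delta_Kf(o^K)]=(w_K-v_K)\,\E_v[I_Kf(o^K)]$ for every $f$. Use this with $f=H$, and then with $f=H^-=A_{-\theta,v}H$ together with \eqref{eq:multiply}. We obtain
\[
\E_v[\cR H]=\sum_Kh_K,\qquad \E_v[\cR H^-]=\sum_Ke^{-\theta^\top x^K}h_K.
\]
Since $x-x^K=x_K$, the last two displays give
\[
\E_v\bigl[A_{\theta,w}\Xh+\cR H\bigr]=e^{\theta^\top x}\,\E_v\Xh+\sum_Ke^{\theta^\top x_K}h_K=e^{\theta^\top x}\,\E_v\bigl[\Xh+\cR H^-\bigr].
\]
For $v=\ws$ and $\theta=\ts$, it follows that $\E[\psi\mid X,Y]$ is a bounded function of $X$ times $Ue^{X^\top\ts}-V$. This has mean zero by \eqref{eq:odds}. \qed

\subsection{Proof of Lemma~\ref{lem:size}(a)}

In a graph of maximum degree at most $2D$, at most $(2eD)^{k-1}$ connected sets of size $k$ contain a given vertex \citep[Lemma~2.1]{BCKL}. Since $2eD\gamma\le1/2$ and $|N[K]|\le(2D+1)|K|$, we have for every $j$
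\begin{equation}\label{eq:count}
\sum_{K\ni j}|K|^3\gamma^{|K|}\le C,\qquad \sum_{K:\,j\in N[K]}|K|^3\gamma^{|K|}\le C,\qquad \sum_K|K|^3\gamma^{|K|}\le Cd.
\end{equation}
Define
\[
b_K:=e^R\gamma^{|K|}\sum_{j\in K}|\theta_jx_j|,\qquad b_W:=\prod_{K\in\comp(W)}b_K.
\]
Because $\sum_j|\theta_jx_j|\le R$, \eqref{eq:count} gives $\sum_K|K|b_K\le C$. Hence
\begin{equation}\label{eq:bW}
\sum_W(1+|W|)\,b_W\le\Bigl(1+\sum_K|K|b_K\Bigr)\exp\Bigl(\sum_Kb_K\Bigr)\le C.
\end{equation}
Let $A$ be any of $A_{\theta,w}$, $A^t_\theta$ and $A_{-\theta,v}$. The coefficient in braces in \eqref{eq:A} is at most $b_W$ in absolute value, so
\begin{equation}\label{eq:Abound}
|(Af)(o)|\le e^R\sum_Wb_W\,|f(o^W)|.
\end{equation}
Thus $A$ has norm at most $C$ as an operator on bounded functions. By \eqref{eq:count}, $\|\Xh\|\le C$. Since $S$ has at most $d$ components, $\sum_K|\Delta_K|\le Cd$, so $\cR$ has norm at most $Cd$. This proves that $\|f\|_\infty\le Cd$ for $f\in\mathcal F$.

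For the entropy bound, fix the two graphs. Perturb $\theta$ and $u$ by at most $\varepsilon\le1$ in Euclidean norm, and each odds function by at most $\varepsilon$ in supremum norm, staying within the allowed sets. Each cluster weight changes by at most $|K|\gamma^{|K|-1}\varepsilon$. So $\Xh$ changes by at most $C\varepsilon$, and $\cR$ by at most $Cd\varepsilon$ in operator norm.

Let $\beta_K$ and $\beta_K'$ be the factors in braces in \eqref{eq:A} before and after the perturbation. By \eqref{eq:count} and Cauchy--Schwarz, $\sum_K|\beta_K-\beta'_K|\le C\varepsilon$. Therefore
\[
\sum_W\Bigl|\prod_{K\in\comp(W)}\beta_K-\prod_{K\in\comp(W)}\beta'_K\Bigr|\le\Bigl(\sum_K|\beta_K-\beta_K'|\Bigr)\exp\Bigl\{\sum_K\bigl(|\beta_K|+|\beta'_K|\bigr)\Bigr\}\le C\varepsilon.
\]
The remaining exponential factor in \eqref{eq:A} changes by at most $e^R\varepsilon$. Hence each operator $A$ changes by at most $C\varepsilon$, and $\ip u\psi$ by at most $Cd\varepsilon$.

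There are at most $(d+1)^{2dD}$ pairs of graphs. Each pair involves at most $2^{D+1}d$ odds functions. Covering these by \eqref{eq:entropy}, and the two Euclidean balls by the volume bound, gives
\[
\log\mathcal N(Cd\varepsilon,\mathcal F)\le Cd\{\log(2d)+\varepsilon^{-\kappa}\}.
\]
Rescaling $\varepsilon$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:size}(b)}\label{app:var}

\paragraph{A second-moment inequality.}
With $x$ fixed, regard a real function $f$ of records as a function of $S$. Define
\[
\iota_l(f):=\max_S|f(S\cup\{l\})-f(S)|,\qquad \|f\|_*:=\max_S|f(S)|+\sum_{l=1}^d\iota_l(f).
\]
We claim that if functions $f_K$ satisfy $\iota_l(f_K)\le\iota_l$ for all $K$ and $l$, then
\begin{equation}\label{eq:second}
\E_w\Bigl\{\sum_K\Delta_Kf_K(o^K)\Bigr\}^2\le C\sum_K|K|\gamma^{|K|}\,\E_wf_K(o^K)^2+C\Bigl(\sum_l\iota_l\Bigr)^2.
\end{equation}
Expand the square, and call $K$ and $K'$ \emph{close} if $N[K]\cap K'\ne\varnothing$.

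If $K$ and $K'$ are not close, deleting one does not affect the indicators $I$ and $J$ of the other. Applying \eqref{eq:exchange} to each factor $J$ shows that their cross term equals
\[
w_Kw_{K'}\,\E_w\Bigl[I_KI_{K'}\bigl\{f_K(o^K)-f_K(o^{K\cup K'})\bigr\}\bigl\{f_{K'}(o^{K'})-f_{K'}(o^{K\cup K'})\bigr\}\Bigr].
\]
These terms sum to at most $\bigl(\sum_K\gamma^{|K|}\sum_{l\in K}\iota_l\bigr)^2\le C(\sum_l\iota_l)^2$.

If $K$ and $K'$ are close, then $I_KJ_{K'}=J_KI_{K'}=0$, and $J_KJ_{K'}=0$ unless $K=K'$. By \eqref{eq:exchange} and the inequality $2|yy'|\le y^2+y'^2$, the close terms sum to at most
\[
\sum_K\gamma^{|K|}\Bigl(1+\sum_{K'\text{ close to }K}\gamma^{|K'|}\Bigr)\E_wf_K(o^K)^2.
\]
The bracket is at most $C|K|$ by \eqref{eq:count}. This proves \eqref{eq:second}.

\paragraph{The linear term.}
Let $g:=\ip u\Xh$ and $\ell^2:=\sum_ju_j^2x_j^2$. By \eqref{eq:Xhat}, we may apply \eqref{eq:second} with the constant functions $f_K=u^\top x_K$. Cauchy--Schwarz and \eqref{eq:count} give
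\begin{equation}\label{eq:g}
\E_wg^2\le(u^\top x)^2+C\sum_K|K|^2\gamma^{|K|}\sum_{j\in K}u_j^2x_j^2\le(u^\top x)^2+C\ell^2.
\end{equation}
From the definition of $\Xh$,
\[
\iota_l(g)\le|u_lx_l|+\sum_{K:\,l\in N[K]}\gamma^{|K|}\sum_{j\in K}|u_jx_j|.
\]
Since $\max_j|u_jx_j|\le\ell$ and $\sum_j|u_jx_j|\le1$, \eqref{eq:count} yields
\begin{equation}\label{eq:ginf}
\max_l\iota_l(g)\le C\ell,\qquad \|g\|_*\le C.
\end{equation}

\paragraph{The residual terms.}
Let $f$ be $\ip uH$ or $\ip u{H^-}$. The norm $\|\cdot\|_*$ is submultiplicative, and it does not increase when $S$ is replaced by $S\cup W$ in the argument of a function. Also $\|I_W\|_*\le1+|N[W]|$ and $\|e^{\pm\theta^\top x^S}\|_*\le C$. On $\{I_W=1\}$, the coefficient in braces in \eqref{eq:A} does not depend on $S$. By \eqref{eq:bW}, each operator $A$ therefore has norm at most $C$ for $\|\cdot\|_*$. With \eqref{eq:ginf}, this gives $\|f\|_*\le C$.

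Next, \eqref{eq:ginf} gives $|g(o^W)|\le|g(o)|+C\ell|W|$ for every $W$. Applying \eqref{eq:Abound} once or twice, and then \eqref{eq:bW}, we find that
\[
|f(o^K)|\le C\bigl(|g(o)|+\ell|K|\bigr).
\]
Now use \eqref{eq:second} with $f_K=f$. By \eqref{eq:count} and \eqref{eq:g},
\[
\E_w(\cR f)^2\le Cd\bigl\{(u^\top x)^2+\ell^2\bigr\}+C.
\]
The other two terms of $\ip u\psi$, namely $g$ and $A_{\theta,w}g$, are bounded by $C$. Finally, set $w=\ws$ and average over $x=X$. By \eqref{eq:design}, $\E(u^\top X)^2\le\Lambda$ and $\sum_ju_j^2\E X_j^2\le\Lambda$. Since $d\Lambda\ge1$, we obtain $P\ip u{\psi(\theta;v,\ws)}^2\le C_\star d\Lambda$. \qed

\section{Proofs of the lemmas for the lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:valid}}

We have $\|X\|^2\le m/d+1/2\le1$ and $\|\theta_\omega\|^2\le R_0^2+2p\alpha^2\le R^2$. Since $m\tanh t_i\ge c$, \eqref{eq:delta} gives $|\delta_i|\le C\alpha$. We may thus assume that $|\delta_i|\le1/(20d)$.

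\paragraph{The mechanism.}
At the point $\sqrt d\,X_j=a_i\xi_j$, the odds that $X_j$ is missing are $\gamma/2+(1+\gamma/2)\delta_i\xi_j$. These $4p$ points are at least $1/(4p)$ apart. Interpolate the odds by adding smooth bumps with disjoint supports to the constant $\gamma/2$. The perturbation and its derivatives up to order $s$ are at most $C\alpha p^s$. So the odds lie in the smooth class when $\alpha\le cd^{-s}$. The mechanism is local with respect to the empty graph.

\paragraph{The second moments.}
Write $u=(u',u'')\in\mathbb R^m\times\mathbb R^p$. Given $(Y,i)$, the signs $\xi_j$ are independent. Their common mean $\beta$ is $\delta_i$ if $Y=-1$ and $(\delta_i+\tanh t_i)/(1+\delta_i\tanh t_i)$ if $Y=1$. In either case $|\beta|\le1/(5d)$.

The conditional variance of $u^\top X$ is $a_i^2(1-\beta^2)\|u'\|^2/d$, which lies between $0.24\|u'\|^2/d$ and $\|u'\|^2/d$. The conditional mean is $F_1+F_2$, where
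\[
F_1:=\frac{\beta a_i}{\sqrt d}\sum_ju'_j,\qquad F_2:=\frac{b\,u''_k}{\sqrt2}.
\]
Cauchy--Schwarz gives $F_1^2\le0.01\|u'\|^2/d$. By \eqref{eq:mass} and $d/2\le p\le d$, the mean $\E F_2^2$ lies between $\|u''\|^2/(3d)$ and $3\|u''\|^2/(2d)$. Since $F_2^2/2-F_1^2\le(F_1+F_2)^2\le2F_1^2+2F_2^2$, we conclude that
\[
\frac{\|u\|^2}{6d}\le\E(u^\top X)^2\le\frac{3\|u\|^2}d,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

Let $S_\pm:=\{j\in S:\xi_j=\pm1\}$. After summing over the observed signs, the disjoint pair $(S_+,S_-)$ has weight $\lambda^{|S_+|+|S_-|}$ if no edge joins $S_+$ to $S_-$, and weight zero otherwise. For any graph, the pairs with $S_-=\varnothing$ show that the total weight is at least
\[
(1+\lambda)^m\ge e^{3\lambda m/4}=e^{15m/r}.
\]

Draw $r$ independent uniform permutations of $[m]$, and join each vertex to its images, discarding loops and repeated edges. The resulting graph has degree at most $2r\le D$. For fixed disjoint sets of sizes $k_+$ and $k_-$, the probability that no edge joins them is at most $(1-k_-/m)^{rk_+}\le e^{-rk_+k_-/m}$. Also,
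\[
\binom mk\lambda^k\le20^k\,\frac{(m/r)^k}{k!}\le20^ke^{m/r}.
\]
Write $k_\pm=y_\pm m/r$. The expected total weight of pairs with these sizes is then at most
\[
\exp\Bigl[\frac mr\bigl\{2+(y_++y_-)\log20-y_+y_-\bigr\}\Bigr].
\]
If $|T|\le m/r$, then $|y_+-y_-|\le1$, so $y_+y_-\ge\{(y_++y_-)^2-1\}/4$. The expression in braces is then at most $9/4+(\log20)^2<12$. Summing over the at most $(m+1)^2$ pairs of sizes, we find that some graph satisfies
\[
\nu(|T|\le m/r)\le(m+1)^2e^{-3m/r}.
\]

Fix such a graph. Given $S$, the observed signs are independent and uniform, so Hoeffding's inequality gives $\nu\bigl(|\sum_{j\notin S}\xi_j|\ge m/r\bigr)\le2e^{-m/(2r^2)}$. Outside these two events, $|T|>m/r$ and the sum of all the signs has the sign of $T$. \qed

\end{document}
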